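# Halpern convergence does not imply viscosity convergence for demicontractive mappings in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract** For nonexpansive mappings, Suzuki showed that convergence of Halpern's iteration for all anchors forces convergence of the viscosity iteration for all contractions. We determine what remains of this principle for demicontractive mappings when demiclosedness is not assumed. For the relaxed iteration on an infinite dimensional Hilbert space, a contraction always inherits convergence from the constant anchors if and only if it is radial, in which case its orbits are eventually Halpern orbits. If the space is also separable, then for each $k_0\in[0,1)$ there is a quasi-nonexpansive mapping for which all contractions with coefficient $k$ give convergence exactly when $k\le k_0$. For the unrelaxed iteration with the classical weights, the same thresholds occur in $\mathbb R^4$, where demiclosedness holds. The mappings constructed have Lipschitz constant arbitrarily close to one.

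**Keywords** Viscosity approximation · Halpern iteration · Demicontractive mapping · Demiclosedness · Strong convergence

**Mathematics Subject Classification** 47H09 · 47H10 · 47J25

## 1 Introduction

Let $H$ be a real Hilbert space and $C\subset H$ a nonempty closed convex set. We write $P_C$ for the metric projection and $F(T)$ for the set of fixed points of $T$.

**Definition 1.1** We call $T:C\to C$

(i) a *contraction with coefficient* $k\in[0,1)$ if it is $k$-Lipschitz, and *nonexpansive* if it is $1$-Lipschitz;

(ii) *$\psi$-demicontractive*, where $\psi\in[0,1)$, if $F(T)\neq\emptyset$ and
$$\|Tx-p\|^2\le\|x-p\|^2+\psi\|x-Tx\|^2\qquad\forall x\in C,\ p\in F(T);$$

(iii) *quasi-nonexpansive* if (ii) holds with $\psi=0$.

In case (ii), $F(T)$ is closed and convex. We say that $I-T$ is *demiclosed at* $0$ if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

The viscosity method of Moudafi [8] replaces the anchor in Halpern's iteration [5] by a contraction. It was extended to quasi-nonexpansive mappings by Maingé [7], and to sequences of such mappings by Aoyama and Kohsaka [1]. Okeke, Izuchukwu and Mewomo combined it with gradient projection.

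**Theorem 1.2** [9, Theorem 3.1] *Let $f:C\to C$ be a contraction and let $T:C\to C$ be $\psi$-demicontractive, with $I-T$ demiclosed at $0$. Let $g$ be convex with $L$-Lipschitz gradient, and suppose that $\Theta=F(T)\cap\operatorname{argmin}_Cg\ne\emptyset$. Let $\kappa\in[\psi,1)$ and*
$$\begin{cases}w_n=(1-\alpha_n)x_n+\alpha_nf(x_n),\\ y_n=P_C(I-\lambda_n\nabla g)w_n,\\ x_{n+1}=y_n-\beta_nt_n(1-\kappa)(y_n-Ty_n).\end{cases}\tag{1.1}$$
*Assume that $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and that $\beta_n$, $t_n$ and $L\lambda_n/2$ stay in a compact subset of $(0,1)$. Then $\{x_n\}$ converges strongly to the point $z=P_\Theta f(z)$.*

**Remark 1.3** In [9, Remark 3.7(iii)], the authors recall the principle that theorems of Halpern type yield theorems of viscosity type. It is due to Suzuki [11]; see also Song and Liu [10]. For nonexpansive $T$ its proof is short. If $\{v_n\}$ is an orbit with the constant anchor $f(z)$, then
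$$\|x_{n+1}-v_{n+1}\|\le(1-(1-k)\alpha_n)\|x_n-v_n\|+k\alpha_n\|v_n-z\|,$$
so $v_n\to z$ implies $x_n\to z$. A demicontractive mapping gives no such control over the distance between two orbits. The results in [1,7,9] are proved directly, from hypotheses of demiclosedness and relaxation type.

This leads to the question of the present paper, which we have not found in the literature. *If a demicontractive mapping makes the algorithm converge for every constant anchor, for which contractions must it converge?*

We take $C=H$ and $g=0$, so that (1.1) becomes
$$w_n=(1-\alpha_n)x_n+\alpha_nf(x_n),\qquad x_{n+1}=(1-\theta_n)w_n+\theta_nTw_n.\tag{1.2}$$
The parameters are called *admissible* if they are those allowed by Theorem 1.2:
$$\alpha_n\in(0,1),\qquad \alpha_n\to0,\qquad \sum\alpha_n=\infty,\tag{1.3}$$
and $0<\inf\theta_n\le\sup\theta_n<1-\psi$.

**Definition 1.4** Let $T:H\to H$ be $\psi$-demicontractive and let $f:H\to H$ be a contraction with fixed point $q$.

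(i) $f$ is *safe* for $T$ if (1.2) converges strongly to $z=P_{F(T)}f(z)$ for all admissible parameters and all $x_1\in H$.

(ii) $T$ has the *Halpern property* if every constant mapping is safe for $T$.

(iii) $f$ is *radial* if $f(x)-q\in\mathbb R(x-q)$ for all $x\in H$.

We prove that, in infinite dimensions, the Halpern property guarantees the safety of the radial contractions and of no others (Theorem 3.1). In $\ell_2$, every $k_0\in[0,1)$ is the exact threshold of safety for some mapping (Theorem 3.2). These mappings necessarily lack demiclosedness. If one drops the relaxation instead, then every threshold occurs for a Lipschitz mapping on $\mathbb R^4$, under the classical conditions on the variation of $\alpha_n$ (Theorem 3.3).

## 2 Preliminaries

Put $r_+=\max\{r,0\}$, $\ell(r)=\min\{r_+,1\}$ and $\pi(x)=x/\max\{1,\|x\|\}$. Fix a unit vector $e$ and write $x=ae+\zeta$ with $\zeta\perp e$. Given bounded Lipschitz mappings $V:e^\perp\to e^\perp$ and $\omega:H\to[0,\infty)$, and a number $\gamma\in(0,1]$, define
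$$\begin{aligned}\chi(x)&=\ell(\gamma a-\|\zeta\|-1),\\ Gx&=\chi(x)\big[V(\zeta)+(\gamma\|V(\zeta)\|+\omega(x))e\big]+(1-\chi(x))\pi(x).\end{aligned}\tag{2.1}$$
Where $\chi=1$, a step along $-G$ moves $\zeta$ in a prescribed way and compensates by lowering $a$.

**Lemma 2.1** *Let $\eta\in(0,1)$. There is $\varepsilon\in(0,1]$, depending only on $\eta$ and on bounds for the suprema and Lipschitz constants of $V$ and $\omega$, such that $\varepsilon G$ is $\eta$-Lipschitz and, for $x\in H$ and $0<\tau\le\varepsilon$,*
$$\begin{gathered}\langle Gx,x\rangle\ge\varepsilon\|Gx\|^2,\qquad\langle Gx,x\rangle\ge\min\{\omega(x),1,\|x\|^2\},\\ \|x-\tau Gx\|^2\le\|x\|^2-\tau\langle Gx,x\rangle.\end{gathered}\tag{2.2}$$
*If $\omega>0$ everywhere, then $I-\varepsilon G$ is quasi-nonexpansive and its only fixed point is $0$.*

*Proof* The factors in (2.1) are bounded and Lipschitz, uniformly in $\gamma$. If $\chi(x)>0$, then $a\ge\gamma a\ge\|\zeta\|+1$. Hence
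$$\langle Gx,x\rangle\ge\chi\,(\|V\|+\omega)+(1-\chi)\|\pi(x)\|^2,$$
whereas $\|Gx\|^2\le4\chi\,(\|V\|+\omega)^2+(1-\chi)\|\pi(x)\|^2$. This gives the first two inequalities for small $\varepsilon$. The third follows by expanding the square. The last assertion follows from (2.2) and $G0=0$. □

**Lemma 2.2** *Let $f$ be a contraction, let (1.3) hold, and let $0<\tau_0\le\tau_n\le\varepsilon$. Suppose that $w_n=(1-\alpha_n)x_n+\alpha_nf(x_n)$ and $\|x_{n+1}\|=\|w_n-\tau_nGw_n\|$. Then $\{x_n\}$ is bounded, $\|w_n-x_n\|=O(\alpha_n)$, and*
$$\|w_{n+1}\|^2\le\|w_n\|^2-\tau_0\langle Gw_n,w_n\rangle+O(\alpha_{n+1}).\tag{2.3}$$
*If $\liminf\omega(w_n)>0$, then $x_n\to0$.*

*Proof* We have $\|x_{n+1}\|\le\|w_n\|\le(1-(1-k)\alpha_n)\|x_n\|+\alpha_n\|f(0)\|$. This gives boundedness and the estimate for $w_n-x_n$, and (2.3) follows from (2.2). If $\liminf\omega(w_n)>0$, then (2.2), (2.3) and boundedness yield $\|w_{n+1}\|^2\le(1-c)\|w_n\|^2+o(1)$ for some $c\in(0,1)$. □

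**Lemma 2.3** *Let $d_1=0$ and $d_{n+1}=(1-\alpha_n)d_n+c_n$, where $\alpha_n\in(0,1)$ and $c_n\ge0$. If $\sum_{n=m}^{m'}c_n\le A(1+\sum_{n=m}^{m'}\alpha_n)$ whenever $m\le m'$, then $0\le d_n\le3A$ for all $n$.*

*Proof* Given $m'$, let $m\le m'$ be the last index with $d_m\le A$. Then
$$d_{m'+1}\le A+\sum_{n=m}^{m'}c_n-A\sum_{n=m+1}^{m'}\alpha_n\le3A.\qquad\square$$

**Lemma 2.4** *Let $\dim H\ge3$, let $f$ be a contraction that is not radial, and put $W=f-I$. There are points $x_+\ne x_-$ and orthonormal vectors $e,e'$, both orthogonal to $x_+-x_-$, such that*
$$\langle Wx_\pm,e\rangle>0,\qquad\pm\langle Wx_\pm,e'\rangle>0.$$

*Proof* Let $q=f(q)$. Choose $x_+$ so that $Wx_+$ and $x_+-q$ are linearly independent, and choose $v\ne0$ orthogonal to both. By Banach's theorem, $W$ is a homeomorphism of $H$, so $x_-=W^{-1}(\delta v)$ tends to $q$ as $\delta\downarrow0$. For small $\delta$, the vectors $Wx_+$, $Wx_-$ and $x_+-x_-$ are therefore independent. Project $Wx_\pm$ onto $(x_+-x_-)^\perp$ and normalize, obtaining independent unit vectors $v_\pm$. Take for $e$ and $e'$ the normalizations of $v_++v_-$ and $v_+-v_-$. □

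## 3 Main Results

**Theorem 3.1** *Let $H$ be infinite dimensional and let $f:H\to H$ be a contraction. Then $f$ is safe for every demicontractive mapping with the Halpern property if and only if $f$ is radial.*

*More precisely, suppose that $f$ is not radial. Fix $\eta\in(0,1)$ and admissible parameters with $\alpha_n\le\frac12$. Then there is a quasi-nonexpansive $T:H\to H$ with a single fixed point $z$ such that*

(i) *$I-T$ is $\eta$-Lipschitz and $T$ has the Halpern property;*

(ii) *for some $x_1$, no subsequence of the orbit (1.2) converges weakly to $z$.*

*Proof* Let $f$ be radial, so that $f(x)=q+c(x)(x-q)$ with $|c(x)|\le k$. Then
$$w_n=(1-\alpha_n')x_n+\alpha_n'q,\qquad\alpha_n'=(1-c(x_n))\alpha_n.\tag{3.1}$$
After finitely many terms are discarded, $\{\alpha'_n\}$ satisfies (1.3). The Halpern property gives $x_n\to z=P_{F(T)}q$. Since $f(z)-z$ is a positive multiple of $q-z$, we also have $z=P_{F(T)}f(z)$.

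Now suppose that $f$ is not radial. The field $W=f-I$ then crosses some hyperplane in both directions, which no field $u-x$ can do. We construct $T$ so that an orbit can stay away from the fixed point only by crossing this hyperplane infinitely often.

**Step 1: The mapping.** Take $x_\pm,e,e'$ from Lemma 2.4. The statement is invariant under conjugation by dilations and translations. After a dilation we may assume that
$$\langle Wx,e\rangle\ge1,\qquad\pm\langle Wx,e'\rangle\ge1\qquad\text{whenever }\|x-x_\pm\|\le12.\tag{3.2}$$
Put $p=(x_+-x_-)/2$ and $\rho=\|p\|+12$. Let $K\ge1$ bound $\|W\|$ on the ball of radius $\rho$ about $(x_++x_-)/2$. Place the origin so that $x_\pm=\Lambda e\pm p$, where $\Lambda$ will be chosen below. The quantities $p,\rho,K$ do not depend on $\Lambda$.

Write $x=ae+be'+\xi$ with $\xi\perp e,e'$, so that $\zeta=be'+\xi$. Choose an orthonormal sequence $\{e_j\}_{j\ge1}$ orthogonal to $e,e',p$, and let $Q_j$ be the projection onto the closed span of $\{e_i:i\ge j\}$. Put $y_j=\langle x,e_j\rangle$, $y_0=0$, and
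$$\begin{aligned}Y_j&=\big(1-\ell(y_{j+1}-2)\big)\max\big\{\ell(y_j-1),\ \ell(y_{j-1}-2)\,\ell((-1)^{j-1}b-1)\big\},\\ Z&=\sum_{j\ge1}\big(4Y_je_j+(-1)^j\ell(y_j-2)\,p\big),\\ V(\zeta)&=\ell(\rho+1-\|\zeta\|)\,(\xi-Z),\\ \omega(x)&=\ell(a-\Lambda)+\sum_{j\ge1}\omega_j\,\ell(1-\|Q_jx\|),\qquad0<\omega_j\le2^{-j}.\end{aligned}$$
The summands of $Z$ are uniformly bounded and uniformly Lipschitz, and at most $2\|\zeta\|^2$ of them are nonzero at $\zeta$. Thus $V$ is bounded and Lipschitz. The function $\omega$ is $2$-Lipschitz, and $0<\omega\le2$ because $Q_jx\to0$. Lemma 2.1 therefore provides an $\varepsilon$ independent of $\gamma$, $\Lambda$ and $\{\omega_j\}$.

Set $\tau_n=\varepsilon\theta_n$ and $\tau_0=\inf_{n\ge1}\tau_n$. Choose an integer $N\ge1$ with $2\rho(1-\tau_0)^N\le\frac14$, and put
$$\delta=\min\Big\{\frac{\tau_0}4,\frac1{9NK}\Big\},\quad A=31K+6N\rho,\quad\gamma=\frac1{3KA},\quad\Lambda=2+\frac{\rho+2}\gamma.$$
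Choose $m_1$ so that $K\alpha_n\le\delta$ for $n\ge m_1$, and define
$$m_{j+1}=3N+\min\Big\{n:\sum_{m_j<i\le n}\alpha_i>6\Big\},\qquad\omega_j=\frac{2^{-j}}{3Km_j}.$$
Let $T=I-\varepsilon G$. It is quasi-nonexpansive, $F(T)=\{0\}$, and $I-T$ is $\eta$-Lipschitz.

**Step 2: The Halpern property.** In this step, consider (1.2) with a constant anchor $u$ and arbitrary admissible parameters. The passage from $w_n$ to $x_{n+1}$ multiplies $b$ by a number in $[0,1]$. The passage to $w_{n+1}$ averages it with $\langle u,e'\rangle$. Hence $\langle w_n,e'\rangle$ is eventually nonnegative or eventually nonpositive.

We can therefore choose $m$, and then a large $j$ of suitable parity, such that
$$(-1)^{j-1}\langle w_n,e'\rangle\le0\quad(n\ge m),\qquad\|Q_jw_m\|\le\tfrac12,\qquad\|Q_ju\|\le\tfrac12.$$
If $n\ge m$ and $\|Q_jw_n\|\le\frac12$, then $Y_i(w_n)=0$ for all $i\ge j$. Consequently $Q_jx_{n+1}\in[0,1]\,Q_jw_n$, and $\|Q_jw_{n+1}\|\le\frac12$. By induction, $\omega(w_n)\ge\omega_j/2$ for $n\ge m$. Lemma 2.2 gives $x_n\to0$.

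**Step 3: An orbit of $f$ that fails.** Denote by $a_n,b_n,\xi_n,Z_n,V_n$ the values at $w_n$. On the set
$$D=\{|a-\Lambda|\le2,\ |b|\le3,\ \|\xi\|\le\|p\|+7\}$$
we have $\chi=1$, $V=\xi-Z$ and $\|W\|\le K$. For $n\ge m_1$, as long as the orbit stays in $D$,
$$\begin{aligned}x_{n+1}&=\big(a_n-\tau_n\gamma\|V_n\|-\tau_n\omega(w_n)\big)e+b_ne'+(1-\tau_n)\xi_n+\tau_nZ_n,\\ w_{n+1}&=x_{n+1}+\alpha_{n+1}Wx_{n+1}.\end{aligned}$$
We call the second line the viscosity step. Its length is at most $K\alpha_{n+1}\le\delta$. If a convex set $B$ contains $Z_n$, then
$$\operatorname{dist}(\xi_{n+1},B)\le(1-\tau_0)\operatorname{dist}(\xi_n,B)+\tau_0/4.\tag{3.3}$$
So, while $Z_n\in B$, any bound $\operatorname{dist}\le r$ with $r\ge\frac14$ persists, and a distance of at most $2\rho$ falls to at most $\frac12$ in $N$ steps. The same holds for each coordinate $y_i$ separately.

Put $p_j=(-1)^jp+4e_j$ and consider the condition
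$$|a_m-\Lambda|\le1,\qquad-3\le(-1)^jb_m\le0,\qquad\|\xi_m-p_j\|\le\tfrac12.\tag{$R_j$}$$
We claim that if $(R_j)$ holds at some $m\in[m_1,m_j]$, then $(R_{j+1})$ holds at a later time not exceeding $m_{j+1}$, and the orbit stays in $D$ in between. The proof is an induction along the orbit. Parts (a)–(c) below apply to every initial segment on which $|a-\Lambda|\le2$, and part (d) extends this bound to the next point.

Write $h_n=(-1)^jb_n$, $v_n=\langle w_n,e_{j+1}\rangle$ and $r_n=4\ell(h_n-1)$.

*(a) The slow phase.* This lasts from $m$ until the first $m'$ with $v_{m'}\ge2$. If $v_n<2$ and $\xi_n$ is within $\frac12$ of the segment $[p_j,p_j+4e_{j+1}]$, then
$$Z_n=p_j+\max\{4\ell(v_n-1),r_n\}\,e_{j+1}.$$
Thus the $\xi$-parts of $x_{n+1}$ and $w_{n+1}$ stay within $\frac12$ of this segment. While $|h_n|\le3$, condition (3.2) applies at $x_{n+1}$ and gives
$$\alpha_{n+1}\le h_{n+1}-h_n\le K\alpha_{n+1}.$$
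As long as $h_n\le1$, we have $Z_n=p_j$ and $|v_n|\le\frac12$. Once $h_n\ge2$, we have $Z_n=p_j+4e_{j+1}$, and the phase ends within $N$ steps. Since $\sum\alpha_n=\infty$, the time $m'$ is finite, and
$$1<h_{m'}\le2+(N+1)\delta,\qquad\frac1K\le\sum_{m<n\le m'}\alpha_n\le6.\tag{3.4}$$
In particular, $m'+3N\le m_{j+1}$.

*(b) The fast phase.* This consists of the next $3N$ steps, during which $0\le h_n\le3$ by the choice of $\delta$. At time $m'$ we have $|v_{m'}-4|\le2$ and $|y_i|\le\frac12$ for $i\ne j,j+1$. These bounds imply $Y_{j+1}=1$, $Y_i=0$ for $i\ne j,j+1$, and $\|Z\|\le\|p\|+6$. By (3.3) they persist, and $\|\xi_n\|\le\|p\|+7$.

After $N$ steps we have $v_n\ge\frac72$, so $Y_j=0$. After $2N$ steps we also have $|y_j|\le\frac12$, so $Z_n=p_{j+1}$. After $3N$ steps, the last two conditions of $(R_{j+1})$ hold.

*(c) The total displacement.* We show that $\sum\tau_n\|V_n\|\le A$ over the two phases. The fast phase contributes at most $6N\rho$.

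In the slow phase, the viscosity steps have total length at most $6K$. The components of $V_n$ and of $\xi_n-p_j$ orthogonal to $e_{j+1}$ coincide, and the passage to $x_{n+1}$ multiplies the latter by $1-\tau_n$. By telescoping, this component contributes at most $\frac12+6K$.

The remaining component is $d_n=v_n-\max\{4\ell(v_n-1),r_n\}$. Put
$$\Phi(v,r)=(\min\{v,\tfrac43\}-r)_++(v-4)_+.$$
We have $d_n>0$ exactly when $r_n<v_n<\frac43$ or $v_n>4$. If $d_n\le0$, then $v_n$ and $v_n-\tau_nd_n$ either both lie in $[\frac43,4]$ or are both at most $r_n$. In every case,
$$\Phi(v_n-\tau_nd_n,r_n)=\Phi(v_n,r_n)-\tau_n(d_n)_+.$$
The function $\Phi$ is $1$-Lipschitz in $v$ and nonincreasing in $r$, and $\{r_n\}$ is nondecreasing. Hence $\sum\tau_n(d_n)_+\le\frac12+6K$. The coordinate $y_{j+1}$ stays in $[-\frac12,\frac92]$, so $-\sum\tau_nd_n\le5+6K$. Using $|d|=2d_+-d$, we find that the slow phase contributes at most $3(\frac12+6K)+5+6K\le31K$.

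*(d) The coordinate $a$.* The bound $a\le\Lambda+1$ persists, because $a\mapsto a-\tau_n\ell(a-\Lambda)$ is nondecreasing and $\delta\le\tau_0$. This map leaves the deficit $(\Lambda-a)_+$ unchanged.

In both phases $\|Q_jw_n\|\ge2$, so the series in $\omega(w_n)$ is at most $\sum_{i>j}\omega_i$. By (3.2), each viscosity step of the slow phase either lowers the deficit by at least $\alpha_{n+1}$ or makes it zero. All other changes together raise it by at most
$$\gamma A+m_{j+1}\sum_{i>j}\omega_i+3N\delta\le\frac1K.$$
Thus the deficit never exceeds $2$. By (3.4), it either vanishes at some moment or is lowered by at least $1/K$ in total. In both cases its final value is at most $1$. This proves the claim.

Finally, the mappings $(1-\alpha_n)I+\alpha_nf$ and $I-\tau_nG$ are bijective by Banach's theorem, since $\alpha_nk<1-\alpha_n$ and $\eta<1$. Choose $x_1$ so that $w_{m_1}=\Lambda e+p_1$. Then $(R_1)$ holds, and the claim gives $\langle x_n,e\rangle\ge\Lambda-2>0$ for all $n>m_1$. This proves (ii). □

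We now fix the mapping and vary the contraction. In the next theorem, $T$ does not depend on the parameters.

**Theorem 3.2** *Let $H$ be separable and infinite dimensional, $k_0\in[0,1)$ and $\eta\in(0,1)$. There is a quasi-nonexpansive $T:H\to H$ with $F(T)=\{0\}$ such that $I-T$ is $\eta$-Lipschitz and the following hold.*

(i) *Every contraction with coefficient $k\le k_0$ is safe for $T$.*

(ii) *For every $k\in(k_0,1)$ and all admissible parameters, there are an affine contraction with coefficient $k$ and a point $x_1$ such that $x_n-Tx_n\to0$, but no subsequence of $\{x_n\}$ converges weakly to $0$.*

*Proof* Write $H=\mathbb R\oplus\mathbb R\oplus\ell_2\oplus\ell_2$, $x=(a,b,s,y)$ and $e=(1,0,0,0)$. Let $\{e_j\}$ be the standard basis of $\ell_2$, and let $Q_j$ set the first $j-1$ coordinates to zero. Define
$$c(b)=k_0+\frac{1-k_0}{2+|b|},\qquad d(b)=\sqrt{1-c(b)^2},$$
$$V(b,s,y)=\Big(0,\,0,\,\frac{c(b)y-d(b)\pi(s)}{1+\|y\|}\Big),\qquad\omega(x)=\sum_{j\ge1}2^{-j}\big(\tfrac12-\|Q_js\|\big)_+.\tag{3.5}$$
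These mappings are bounded and Lipschitz, and $\omega>0$. Take $\gamma=1$ in Lemma 2.1, and put $T=I-\varepsilon G$ and $\tau_n=\varepsilon\theta_n$. We write $x_n=(a_n,b_n,s_n,y_n)$ and mark the coordinates of $w_n$ with a tilde.

**Step 1: Proof of (i).** The orbit is bounded by Lemma 2.2, so $c_*=\inf c(\tilde b_n)>k_0$. Put $\mu_*=(c_*^{-2}-1)^{1/2}$. By (2.1) and (3.5),
$$s_{n+1}=\rho_n\tilde s_n,\qquad y_{n+1}=(1-\sigma_n)\tilde y_n+\sigma_n\mu_n\tilde s_n,\tag{3.6}$$
where $\rho_n\in[0,1]$, $\mu_n\in[0,\mu_*]$, and
$$\sigma_n=\tau_n\Big(\frac{\chi(w_n)c(\tilde b_n)}{1+\|\tilde y_n\|}+\frac{1-\chi(w_n)}{\max\{1,\|w_n\|\}}\Big)\in(0,1]$$
is bounded away from zero.

For bounded sequences in $\ell_2$, put $\nu(v_n)=\lim_j\sup_n\|Q_jv_n\|$. This seminorm vanishes on relatively compact sequences. Let $f_s$ be the third component of $f$. For fixed $i$, the points $(a_n,b_n,s_n-Q_is_n,y_n-Q_iy_n)$ lie in a compact set, and so do their images under $f_s$. Comparing these images with $f_s(x_n)$ and letting $i\to\infty$, we obtain
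$$\nu(f_s(x_n))\le k\big(\nu(s_n)^2+\nu(y_n)^2\big)^{1/2}.$$

Each $s_n$ lies in the convex hull of $0$, $s_1$ and the points $f_s(x_i)$, so $\nu(s_n)\le\nu(f_s(x_n))$. Similarly, $y_{n+1}=(1-\sigma_n)y_n+\sigma_n(\mu_ns_n+o(1))$ gives $\nu(y_n)\le\mu_*\nu(s_n)$. Therefore
$$\nu(s_n)\le\frac k{c_*}\,\nu(s_n).$$
Since $k<c_*$, we get $\nu(\tilde s_n)=\nu(s_n)=0$. Thus $\sup_n\|Q_j\tilde s_n\|\le\frac14$ for some $j$, so $\inf\omega(w_n)>0$. Lemma 2.2 yields $x_n\to0$.

**Step 2: An auxiliary orbit for (ii).** Fix $b$ with $c:=c(b)<k$. Put $d=d(b)$ and $\mu=d/c$, and choose $c<k_1<k_2<\cdots<k$. A number $M$ and integers $m_1<m_2<\cdots$ will be specified below. Let $J$ be the diagonal operator with $Je_{m_j}=k_je_{m_j}$ that vanishes on the other basis vectors. Set
$$f(x)=(M,\,b,\,J(cs+dy),\,0),\qquad x_1=\Big(M,\,b,\,\sum_j2^{-j}e_{m_j},\,0\Big),$$
where the first two components of $f$ are constant. Since $c^2+d^2=1$, this is an affine contraction with coefficient $k$.

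We first run (1.2) with $\chi$ replaced by $1$. Then $b_n=b$ and
$$\begin{aligned}s_{n+1}&=\tilde s_n=(1-\alpha_n)s_n+\alpha_nJ(cs_n+dy_n),\\ y_{n+1}&=(1-\sigma_n)(1-\alpha_n)y_n+\sigma_n\mu\,\pi(s_{n+1}),\end{aligned}$$
with $\sigma_n=\tau_nc/(1+\|\tilde y_n\|)$. Hence $\|y_n\|\le\mu$, $\{s_n\}$ is bounded, and $\sigma_0:=\inf_{n\ge1}\sigma_n>0$. The coordinates $s_{n,j},y_{n,j}$ along $e_{m_j}$ depend neither on $M$ nor on the choice of the $m_j$.

Put $N_n=\max\{1,\|s_n\|\}$ and $r_{n,j}=y_{n,j}/s_{n,j}$. By induction, $s_{n,j}>0$, $0\le r_{n,j}\le\mu$, and
$$r_{n+1,j}=(1-\sigma_n)\,\frac{1-\alpha_n}{1-\alpha_n+\alpha_nk_j(c+dr_{n,j})}\,r_{n,j}+\sigma_n\frac{\mu}{N_{n+1}}.$$
The first fraction tends to $1$ uniformly in $j$, and $N_{n+1}-N_n\to0$. It follows that $\sup_j|r_{n,j}-\mu/N_n|\to0$. Consequently, uniformly in $j$,
$$\frac{s_{n+1,j}}{s_{n,j}}=1+\alpha_n\big(k_j\Gamma_n-1+o(1)\big),\qquad\Gamma_n=c+\frac{d\mu}{N_n}\ge c.\tag{3.7}$$
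When $\|s_n\|\le1$, we have $k_j\Gamma_n=k_j/c\ge k_1/c>1$. Since $\sum\alpha_n=\infty$ and $s_{n+1}-s_n\to0$, this implies
$$\liminf_{n\to\infty}\|s_n\|\ge1.\tag{3.8}$$

Since $k_{j+1}>k_j$, (3.7) also shows that $s_{n,j+1}/s_{n,j}\to\infty$. By boundedness, $s_{n,j}\to0$ for each $j$. So there are integers $j(n)\to\infty$ such that $\sum_{j\ge j(n)}s_{n+1,j}^2\ge\frac14$ for large $n$. Each value of $j(n)$ occurs finitely often, and we may choose the $m_j$ so that $2^{-m_{j(n)}}\le\alpha_n$. Then
$$\omega(w_n)\le\alpha_n\quad\text{for all large }n.\tag{3.9}$$

**Step 3: The auxiliary orbit is a true orbit.** Put $v_n=\|\tilde y_n-\mu\pi(\tilde s_n)\|$, and let $V_n$ be the value of $V$ at $w_n$. Then
$$\|V_n\|\le v_n,\qquad v_{n+1}\le(1-\sigma_0)v_n+O(\alpha_{n+1}).$$
Thus $v_n\to0$ and $\sum_{n=m}^{m'}v_n=O(1+\sum_{n=m}^{m'}\alpha_n)$. Moreover,
$$M-a_{n+1}=(1-\alpha_n)(M-a_n)+\tau_n(\|V_n\|+\omega(w_n)).$$
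By (3.9) and Lemma 2.3, $M-a_n$ is bounded independently of $M$. So are the other three components of the orbit.

For large $M$ we therefore have $\chi(w_n)=1$ and $a_n\ge1$ for all $n$. The auxiliary orbit is then an orbit of (1.2), and $0$ is not a weak cluster point of it. Finally, $Gw_n\to0$ and $w_n-x_n\to0$, whence $x_n-Tx_n\to0$. □

Next we keep demiclosedness and take $\theta_n=1$. For a constant anchor, $\{w_n\}$ is then Halpern's original iteration. The conditions on $\alpha_n$ below are those of Wittmann [12] and Xu [13].

**Theorem 3.3** *Let $k_0\in[0,1)$ and $\eta\in(0,1)$. There is a $(1+\eta)$-Lipschitz quasi-nonexpansive $T:\mathbb R^4\to\mathbb R^4$ with $F(T)=\{0\}$ and the following property. Let $\theta_n=1$, let (1.3) hold, and assume that $\sum|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_{n+1}/\alpha_n\to1$. Then*

(i) *(1.2) converges to $0$ for every $x_1$ and every contraction with coefficient $k\le k_0$;*

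(ii) *for each $k\in(k_0,1)$, some affine contraction with coefficient $k$ has an orbit (1.2) with $\inf\|x_n\|\ge1$.*

*Proof* Use the mapping $V$ of (3.5) with $s,y\in\mathbb R$, and take $\omega(x)=(\frac12-|s|)_+$ and $\gamma=1$. The isometry $U(a,b,s,y)=(a,b,-s,-y)$ commutes with $G$. Put $T=U(I-\varepsilon G)$. By Lemma 2.1, $T$ is $(1+\eta)$-Lipschitz and $\|Tx\|\le\|x\|$. If $Tx=x$, then (2.2) gives $Gx=0$. Hence $Ux=x$ and $\omega(x)=\frac12$, and (2.2) forces $x=0$.

(i) Lemma 2.2 applies, and (3.6) holds with both right-hand sides negated. Put $\bar s=\limsup|s_n|$, $\phi_n=f_s(a_n,b_n,0,0)$ and $k'=k/c_*<1$. Then $\limsup|y_n|\le\mu_*\bar s$, and hence
$$\limsup|f_s(x_n)-\phi_n|\le k'\bar s.$$

Suppose that $\bar s>0$. Fix the sign in $u_n=\pm(-1)^ns_n$ so that $\limsup u_n=\bar s$. There is a constant $A$ such that, whenever $u_{n+1}>0$, we have $u_{n+1}\le u_n+A\alpha_n$ and
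$$u_{n+1}\le u_n+\alpha_n\big(k'\bar s-u_n+o(1)\big)\pm(-1)^n\alpha_n\phi_n.\tag{3.10}$$
Fix $h>0$ with $Ah<(1-k')\bar s$. Choose a sequence of intervals $[m,m')$ such that $m\to\infty$, $u_{m'}\to\bar s$ and $\sum\alpha_n\to h$. Here and below, sums run over these intervals. Backward induction gives $u_n\ge\bar s-Ah-o(1)>0$ on $[m,m']$.

By (2.2) and (2.3), $\sum\|Gw_n\|^2$ is bounded. Also $\sum\alpha_n^2\to0$ and $|\phi_{n+1}-\phi_n|\le\|Gw_n\|+O(\alpha_n)$. The Cauchy–Schwarz inequality gives $\sum\alpha_n|\phi_{n+1}-\phi_n|\to0$. Either hypothesis on the weights gives $\sum|\alpha_{n+1}-\alpha_n|\to0$. Pairing consecutive terms, we conclude that $\sum(-1)^n\alpha_n\phi_n\to0$.

Summing (3.10) now yields
$$\bar s\le\bar s+h(k'\bar s-\bar s+Ah)<\bar s,$$
a contradiction. Thus $s_n\to0$ and $\omega(w_n)\to\frac12$, so $x_n\to0$ by Lemma 2.2.

(ii) Choose $b,c,d$ as in the proof of Theorem 3.2, and take $f(x)=(M,b,k(cs+dy),0)$ and $x_1=(M,b,1,0)$. Since $f$ commutes with $U$, the sequence $\{U^{n-1}x_n\}$ is an orbit of (1.2) for $I-\varepsilon G$. For its auxiliary orbit, the derivation of (3.8) applies with a single coordinate, $k_1=k$ and $\tau_n=\varepsilon$. So $\omega(w_n)=0$ eventually, and (3.9) holds. Step 3 of that proof then gives $a_n\ge1$ for all $n$ when $M$ is large. □

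**Remark 3.4** We compare these results with earlier work.

(i) By Remark 1.3, the Lipschitz constant $1+\eta$ cannot be replaced by $1$ in any of the counterexamples. Suzuki's principle thus fails under arbitrarily small expansion.

(ii) Theorems 3.1 and 3.2 need infinite dimension for their Lipschitz counterexamples. In finite dimensions continuity implies demiclosedness, and Theorem 1.2 applies.

(iii) In [1,7,9], the size of $k<1$ has no bearing on whether the method converges. Theorems 3.2 and 3.3 show that it becomes decisive when either demiclosedness or relaxation is removed from Theorem 1.2, even if convergence for all anchors is assumed instead.

(iv) Bauschke, Chen and Wang [2] exhibited a continuous quasi-nonexpansive mapping without demiclosedness. They also gave a projection method that converges strongly for all continuous quasi-nonexpansive mappings, including those above. Hence the projections whose cost is discussed in [9, Remark 3.7(v)] provide a guarantee that (1.2) lacks.

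(v) Driving an orbit along an orthonormal sequence is a device familiar from Genel and Lindenstrauss [4] and Hundal [6]. The estimate for $\nu$ is a measure of noncompactness argument in the manner of Darbo [3]. The two phases in the proof of Theorem 3.1 imitate a classical relaxation oscillator.

## 4 Applications

### 4.1 Minimization over a fixed point set

Let $\varphi:H\to\mathbb R$ be strongly convex with $L$-Lipschitz gradient and minimizer $q$. For $0<\lambda<2/L$, the mapping $f=I-\lambda\nabla\varphi$ is a contraction. With this choice, (1.2) is a hybrid steepest descent method [14], and its intended limit minimizes $\varphi$ over $F(T)$.

**Corollary 4.1** *Let $H$ be infinite dimensional. Then $I-\lambda\nabla\varphi$ is safe for every demicontractive mapping with the Halpern property if and only if $\varphi(x)$ depends only on $\|x-q\|$.*

*Proof* The contraction is radial exactly when $\nabla\varphi(x)\in\mathbb R(x-q)$ for all $x$. This means that $\varphi$ has zero derivative along every circle centred at $q$, or equivalently that it is constant on every sphere centred at $q$. Apply Theorem 3.1. □

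### 4.2 Controls of minimum energy

Let $H=L_2([0,1],\mathbb R^m)$ and $\varphi(u)=\frac12\int_0^1r(t)|u(t)|^2\,dt$, where $r>0$ and $r,1/r\in L_\infty$. The condition in Corollary 4.1 holds only if $r$ is constant almost everywhere. For every other weight there is a Lipschitz quasi-nonexpansive $T$ for which the Halpern method always finds the control of least norm in $F(T)$, while the weighted method can fail to converge to a point of $F(T)$ even weakly.

## 5 Examples

**Example 5.1** The experiments in [9, Section 5] use $f(x)=x/3$, which is radial. By (3.1), $w_n=(1-\frac23\alpha_n)x_n$. The method tested there is therefore the Halpern form of (1.1) with anchor $0$, and $0$ is the only fixed point of the mappings $T$ used in those experiments.

**Example 5.2** Let $H$ be infinite dimensional, $\|v\|=1$ and $0<k<1$. The nonlinear contraction $k\pi$ is radial, so it is safe for every demicontractive mapping with the Halpern property. The linear contraction $x\mapsto k\langle x,v\rangle v$ is not radial. By Theorem 3.1 it is unsafe for some such mapping, although it has rank one and $k$ may be arbitrarily small.
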